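\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\T}{{\sf T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Semidefinite representability of the convex hull\\ of the rank constrained elliptope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the convex hull of the $n\times n$ correlation matrices of rank at most $k$ is the projection of a spectrahedron, of any size. We show that, for every $k\ge 2$, this happens if and only if $n<\binom{k+2}{2}$, that is, only when the convex hull is the whole elliptope. We also treat the convex hull of the rank constrained elliptope $\EE_k(G)$ of a graph $G$, which is known to have such a representation when $G$ has treewidth less than $k$. For every $k\ge2$ it has none for some graph of treewidth $k$, for some planar graph, and for every graph whose treewidth exceeds a fixed power of $k$.
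\end{abstract}

\section{Introduction}

Many optimization problems ask for a labeling of the nodes of a graph $G=([n],E)$ by unit vectors $v_1,\ldots,v_n\in\R^k$ maximizing a weighted sum $\sum_{\{i,j\}\in E}w_{ij}\,v_i^\T v_j$. This is the rank $k$ Grothendieck problem. For $k=1$ it is the maximum cut problem, and for $k=2$ and $k=3$ it asks for ground states of the XY and Heisenberg models (see \cite{BOV}). Without the bound on the dimension it becomes a semidefinite program. In this paper we ask whether some larger semidefinite program can express the bound on the dimension exactly.

Let $\EE_n$ be the {\em elliptope}, formed by the real positive semidefinite $n\times n$ matrices with unit diagonal, and let $\EE_{n,k}$ consist of its members of rank at most $k$. Keeping only the entries on the edges of $G$ gives the sets $\EE(G)$ and $\EE_k(G)$ in $\R^E$. Thus $x\in\EE_k(G)$ when $x$ has a {\em Gram representation} in $\R^k$, i.e., there are unit vectors $v_i\in\R^k$ with $x_{ij}=v_i^\T v_j$ for all edges $\{i,j\}$. The rank $k$ Grothendieck problem is linear optimization over $\conv\EE_k(G)$.

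\begin{definition}
A set $K$ is a {\em spectrahedral shadow} if it is an affine image of a set $\{y\in\R^m: L(y)\succeq 0\}$, where $L$ is an affine map into the real symmetric matrices of some size.
\end{definition}

E.-Nagy, Laurent and Varvitsiotis \cite{ELV13} proved that membership in $\conv\EE_k(G)$ is NP-hard for each fixed $k\ge2$. In \cite{ELV14} they studied the graphs for which $\conv\EE_k(G)=\EE(G)$, so that the basic relaxation is exact. These results leave room for the following question.

\medskip\noindent
{\em When is $\conv\EE_k(G)$ a spectrahedral shadow?}

\medskip
Hardness does not decide this, since no limit is put on the size of $L$. For $k=1$ the answer is `always', because $\conv\EE_1(G)$ is a polytope. Representations of $\conv\EE_{n,1}$ must have superpolynomial size \cite{LRS}, but level $\lceil n/2\rceil$ of the sum of squares hierarchy provides one \cite{FSP}.

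Our first main result answers the question for complete graphs and all remaining ranks (cf.\ Theorem \ref{theomain}). For $k\ge2$,
$$\conv\EE_{n,k}\text{ is a spectrahedral shadow}\iff \conv\EE_{n,k}=\EE_n\iff n<\binom{k+2}{2}.$$
So either the basic relaxation is exact, or no semidefinite relaxation is. The change occurs at six nodes for the XY model and at ten nodes for the Heisenberg model.

Our second main result is that, for general graphs, the answer is governed by the treewidth. Treewidth less than $k$ is known to be sufficient. We show that this bound is sharp for every $k\ge2$ (cf.\ Theorem \ref{theotw}). We also find a planar obstruction for every $k\ge 2$, and deduce that treewidth polynomial in $k$ is necessary (cf.\ Theorem \ref{theoplanar}).

\medskip
The first convex semialgebraic sets that are not spectrahedral shadows were found by Scheiderer \cite{S}; they include the cones of nonnegative forms that differ from the corresponding cones of sums of squares. Later examples include sets of separable states (Fawzi \cite{F}) and the copositive cones of order at least five (Bodirsky, Kummer and Thom \cite{BKT}). Semidefinite liftings of a Hermitian rank one analogue of our sets are studied in \cite{SSA}. We are not aware of earlier work deciding the question for any pair $(n,k)$ with $k\ge2$ and $n\ge\binom{k+2}{2}$.

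From \cite{S,F} we borrow the idea of turning a semidefinite representation into sums of squares and expanding these at a generic point. From \cite{BKT} we borrow the use of squares with fractional exponents. The obstruction in Section \ref{seck2}, which is what reaches the exact threshold, differs from those in these papers. We show that the squares would have to reproduce a pole whose position moves with the inequality being certified, and that no finite dimensional space of functions can do this.

\medskip
{\bf Contents of the paper.}
Section \ref{secprel} collects facts about elliptopes and sums of squares. Section \ref{seccomplete} treats complete graphs, first for $k=2$ and then, by a reduction, for $k\ge3$. Section \ref{secsparse} treats planar graphs and graphs of treewidth $k$. Section \ref{secfinal} lists two open questions.

\medskip
{\bf Some notation.}
We write {\em shadow} for spectrahedral shadow and $\tw(G)$ for the treewidth of $G$. Following \cite{ELV13}, $\widehat G$ is the graph obtained from $G$ by adding, for each edge, a new node adjacent to its two ends. For $|\theta|<1$ we set $\omega(\theta)=(\sqrt{1-\theta^2},\theta)\in\R^2$. If $U$ is a vector space of real functions on a set, then $\Sigma U^2$ is the cone of sums of squares of elements of $U$. Standard facts about semialgebraic maps can be found in \cite{BCR}.

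\section{Preliminaries}\label{secprel}

This section contains the known positive cases and two tools for proving that a set is not a shadow. We use freely that the class of shadows is closed under affine images, affine preimages, affine sections and conic duality (see \cite{S}).

\subsection{Elliptopes}

The ranks of the extreme points of $\EE_n$ are exactly the integers $r\ge1$ with $\binom{r+1}{2}\le n$ \cite{LT}. This gives the first part of the next result.

\begin{proposition}\label{propknown}
{\rm (i) \cite{LT}} $\conv\EE_{n,k}=\EE_n$ if and only if $n<\binom{k+2}{2}$.

\noindent{\rm (ii) \cite{LV}} If $\tw(G)<k$, then $\EE_k(G)=\EE(G)$.
\end{proposition}

\begin{lemma}\label{lemminor}
If $\conv\EE_k(G)$ is a shadow, then so is $\conv\EE_k(G')$ for every minor $G'$ of $G$.
\end{lemma}

\begin{proof}
Deletions correspond to coordinate projections. Since $x_{ij}\le1$ on $\EE_k(G)$, the section of $\conv\EE_k(G)$ by $x_{ij}=1$ is the convex hull of the points having a Gram representation in $\R^k$ with $v_i=v_j$. A coordinate projection maps this section onto $\conv\EE_k(G/\{i,j\})$.
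\end{proof}

We will write affine functions on $\EE(G)$ in terms of Gram representations. If $y$ and $y'$ are fixed linear combinations of the vectors labeling one clique of $G$, then $y^\T y'$ is an affine function of $x\in\EE(G)$.

\subsection{Shadows and sums of squares}

The next result combines two known facts. One is the sum of squares criterion of Scheiderer \cite[Section 3]{S}, whose proof there is credited to Hanselka (see also \cite{GPT,F}). The other is the Puiseux theorem with parameters (cf.\ \cite{P}). We include a proof of the form we need.

\begin{proposition}\label{propsos}
Let $K$ be a shadow, let $\Omega\subseteq\R^m$ be nonempty, open and semialgebraic, and let $\psi:(0,\rho_0)\times\Omega\to K$ be semialgebraic. Then there exist $\xi\in\Omega$, integers $b\ge0$ and $d\ge1$, an open box $\NN$ centered at $(0,\xi)$, and a real analytic map $g:\NN\to\R^N$ with the following property. For each affine function $\ell$ that is nonnegative on $K$, there is a matrix $A\succeq0$ such that
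\begin{equation}\label{eqsos}
\ell(\psi(\rho,a))=\rho^{-2b}\,g(\rho^{1/d},a)^\T A\,g(\rho^{1/d},a)
\end{equation}
whenever $\rho>0$ and $(\rho^{1/d},a)\in\NN$.
\end{proposition}

\begin{proof}
Write $K=\pi(\{y:L(y)\succeq0\})$ with $\pi$ affine. After restricting $y$ to the affine hull of the feasible set and removing the common kernel of the feasible matrices, we may assume that $L$ is strictly feasible. By semidefinite duality, every affine $\ell$ that is nonnegative on $K$ satisfies $\ell(\pi(y))=c+\tr(BL(y))$ for some $c\ge0$ and $B\succeq0$. Choose a semialgebraic map $y(\rho,a)$ with $L(y)\succeq0$ and $\pi(y)=\psi$. Let $f(\rho,a)\in\R^N$ list the constant $1$ and the entries of $L(y(\rho,a))^{1/2}$. Then $f$ is semialgebraic and does not depend on $\ell$. As $\tr(BL)$ is the squared Frobenius norm of $B^{1/2}L^{1/2}$, we have $\ell\circ\psi=f^\T Af$ for some $A\succeq0$.

Let $\Phi(\rho,a,T)$ be a nonzero squarefree polynomial vanishing on the graph of every entry of $f$. Let $\Delta(\rho,a)$ be a nonzero polynomial that vanishes at the discontinuities of $f$ and is divisible by the leading coefficient and by the discriminant of $\Phi$ with respect to $T$. Write $\Delta=\rho^b\Delta_1$ with $\rho\nmid\Delta_1$, and pick $\xi\in\Omega$ with $\Delta_1(0,\xi)\ne0$.

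Take a small complex polydisc around $(0,\xi)$ and remove the hyperplane $\rho=0$. Over the remaining set the roots of $\Phi$ form a finite unramified covering. The base has fundamental group $\mathbb Z$, so after a substitution $\rho=\sigma^d$ the roots become single valued holomorphic functions of $(\sigma,a)$. They are $O(|\rho|^{-b})$, so after multiplication by $\rho^b$ they extend holomorphically across $\sigma=0$. On the connected set of real points with $\sigma>0$, each entry of $f(\sigma^d,a)$ is continuous and hence coincides with one root. Thus $g(\sigma,a)=\sigma^{db}f(\sigma^d,a)$ extends analytically to a box around $(0,\xi)$.
\end{proof}

The second tool lets us pass to limits, even when the matrices $A$ are unbounded.

\begin{lemma}\label{lemlimit}
Let $\RR$ be a vector space of real functions on a set $M$. Consider a series $g(\sigma,m)=\sum_{j\ge0}g_j(m)\sigma^j$ with $g_j\in\RR^N$, having a positive radius of convergence for each $m\in M$. There is a finite dimensional subspace $U\subseteq\RR$ with the following property. If $A_\sigma\succeq0$ for small $\sigma>0$, and if the finite limit
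$$P(m)=\lim_{\sigma\downarrow0}\ g(\sigma,m)^\T A_\sigma\, g(\sigma,m)$$
exists for each $m\in M$, then $P\in\Sigma U^2$.
\end{lemma}

\begin{proof}
View the vectors $g(\cdot,m)$ as the columns of a matrix over the field of convergent Laurent series in $\sigma$. Let $r$ be its rank; we may assume $r\ge1$. Fix $r$ independent rows. Among the nonzero $r\times r$ minors on these rows, choose one, $D(\sigma)$, with the least order of vanishing $\nu$ at $0$. Let $m_1,\ldots,m_r$ be its columns. By Cramer's rule,
$$g(\sigma,m)=\sum_{l=1}^r h_l(\sigma,m)\,g(\sigma,m_l),\qquad h_l(\sigma,m)=\frac{D_l(\sigma,m)}{D(\sigma)},$$
where $D_l$ is the minor in which $m$ replaces $m_l$. By the choice of $D$, each $h_l(\cdot,m)$ is analytic at $0$. Up to a constant factor, $h_l(0,m)$ is the coefficient of $\sigma^\nu$ in $D_l(\sigma,m)$. This coefficient is a fixed linear combination of the entries of $g_0(m),\ldots,g_\nu(m)$. So the functions $h_l(0,\cdot)$ lie in $\RR$; let $U$ be their span.

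Now $g^\T A_\sigma g=h^\T B_\sigma h$, where $B_\sigma=\big(g(\sigma,m_l)^\T A_\sigma\, g(\sigma,m_{l'})\big)_{l,l'}\succeq0$. The diagonal entries of $B_\sigma$ tend to the numbers $P(m_l)$. Hence $B_\sigma$ converges along a sequence $\sigma\to0$ to some $B\succeq0$, and $P=h(0,\cdot)^\T B\,h(0,\cdot)$.
\end{proof}

Finally, let $U$ be any finite dimensional space of functions. Each element of $\Sigma U^2$ is a sum of $\dim U$ squares. Finitely many point evaluations determine an element of $U$, so every pointwise bounded sequence in $U$ has a subsequence converging in $U$. In particular, the cone $\Sigma U^2$ is closed.

\section{Representing $\conv\EE_{n,k}$}\label{seccomplete}

In this section we construct, for each $k\ge2$, a graph on $\binom{k+2}{2}$ nodes for which the convex hull of the rank constrained elliptope is not a shadow. For $k=2$ we prove a stronger statement, from which the other cases follow.

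\subsection{The case $k=2$}\label{seck2}

Let $\Gamma$ be the graph formed by the path $(2,3,4,5)$ and two adjacent nodes $0,1$, both joined to every node of the path. Its maximal cliques are $\{0,1,2,3\}$, $\{0,1,3,4\}$ and $\{0,1,4,5\}$. It has a plane drawing in which the triangle $\{0,1,2\}$ bounds a face.

Let $\DD$ be the set of points of $\EE(\Gamma)$ whose $3\times3$ submatrix on $\{0,1,2\}$ is singular. Thus $\EE_2(\Gamma)\subseteq\DD$, and $\DD$ keeps just one of the determinantal conditions for rank two. We will show that no shadow $K$ satisfies
\begin{equation}\label{eqsandwich}
\EE_2(\Gamma)\subseteq K\subseteq\conv\DD.
\end{equation}
The plan is to find a family of inequalities valid on $\DD$, to evaluate them on configurations in which five of the six vectors nearly coincide, and to show that the limiting functions are not all sums of squares from one finite dimensional space of the resulting form.

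Fix $\alpha_2,\alpha_3,\alpha_5\in(0,1)$ with $\alpha_2<\alpha_3$, and set $\beta_i=\alpha_i(1-\alpha_i)$. Given unit vectors $v_0,\ldots,v_5$, define $z,y_2,y_3,y_5$ by
$$v_1=v_0+z,\qquad v_i=v_0+\alpha_iz+\beta_iy_i\quad(i=2,3,5).$$
Expanding $\|v_1\|^2=\|v_i\|^2=1$ gives
\begin{equation}\label{equnit}
2v_0^\T z=-\|z\|^2,\qquad 2v_0^\T y_i=\|z\|^2-2\alpha_i\,z^\T y_i-\beta_i\|y_i\|^2.
\end{equation}
For $\tau>0$ introduce the rescaled vectors
$$S=\frac{z}{\tau^2},\qquad Y=\frac{y_3}{\tau^3},\qquad Z=\frac{2y_5}{\tau^4},\qquad R=\frac{y_2-y_3}{(\alpha_3-\alpha_2)\tau^5}.$$
For $\gamma>3$ and $\epsilon>0$ set
\begin{equation}\label{eqell}
\ell_\tau=\|R\|^2+\|\gamma v_0-Z-v_4\|^2+2\epsilon\,Y^\T v_4+\epsilon^2\big(\|Y\|^2+1\big).
\end{equation}
Each term involves only one clique of $\Gamma$, so $\ell_\tau$ is an affine function on $\EE(\Gamma)$.

\begin{lemma}\label{lemvalid}
Fix $\gamma>3$ and $\epsilon>0$. Then $\ell_\tau>0$ on $\DD$ for all sufficiently small $\tau>0$.
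\end{lemma}

\begin{proof}
Suppose not. Along a sequence $\tau\to0$ we then have unit vectors $v_0,\ldots,v_5\in\R^6$ with $\ell_\tau\le0$ and with $v_0,v_1,v_2$ linearly dependent. Since
$$2\epsilon\,Y^\T v_4+\epsilon^2\|Y\|^2=\|\epsilon Y+v_4\|^2-1,$$
the vectors $R,Z,Y$ stay bounded. Relation (\ref{equnit}) for $i=5$ reads
$$v_0^\T Z=\|S\|^2-\alpha_5\,z^\T Z-\beta_5\tau^4\|Z\|^2/4.$$
As $\|z\|\le2$, the vector $S$ stays bounded too. Hence $z=O(\tau^2)$ and $y_2=\tau^3Y+O(\tau^5)$. Now (\ref{equnit}) gives
$$v_0^\T S=O(\tau^2),\quad v_0^\T Y=O(\tau),\quad v_0^\T Z=\|S\|^2+O(\tau^2),\quad v_0^\T R=S^\T Y+O(\tau),$$
where the last relation is the difference of the cases $i=2$ and $i=3$.

Pass to a subsequence along which $v_0,v_4,S,Y,Z,R$ converge, and use the same letters for the limits. Before the limit, $v_0$, $z/\tau^2$ and $y_2/\tau^3$ are linearly dependent. Hence so are $v_0,S,Y$. As $S$ and $Y$ are orthogonal to $v_0$, it follows that $|S^\T Y|=\|S\|\,\|Y\|$. Keeping only the components along $v_0$ in the first two terms of (\ref{eqell}), we obtain
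$$0\ge\|S\|^2\|Y\|^2+\big(\gamma-\|S\|^2-v_0^\T v_4\big)^2-2\epsilon\|Y\|+\epsilon^2\|Y\|^2+\epsilon^2.$$
If $\|S\|\ge1$, the right hand side is at least $(\|Y\|-\epsilon)^2+\epsilon^2\|Y\|^2>0$. If $\|S\|<1$, its second term exceeds $1$, so it is at least $(1-\epsilon\|Y\|)^2+\epsilon^2>0$. Both cases are contradictory.
\end{proof}

The limits of these inequalities will be the functions
$$P_{\gamma,\epsilon}(u,p,t)=(u^2+\epsilon^2)\,p^2+2\epsilon p\sqrt{1-t^2}+(\gamma-t-u^2)^2+\epsilon^2.$$

\begin{lemma}\label{lemP}
Assume that some shadow $K$ satisfies (\ref{eqsandwich}). Then there are a nonempty open interval $I\subseteq(0,1)$ and a space $U$ of functions on $(0,\infty)\times\R\times I$, spanned by finitely many functions of the form
\begin{equation}\label{eqmono}
u^\mu p^\nu w(t)\qquad(\mu\in\Q,\ \ \nu\in\{0,1,2,\ldots\},\ \ w:I\to\R),
\end{equation}
such that $P_{\gamma,\epsilon}\in\Sigma U^2$ for all $\gamma>3$ and $\epsilon>0$.
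\end{lemma}

\begin{proof}
Let $\Omega=\{(a_2,a_3,a_5,t)\in(0,1)^4:a_2<a_3\}$. Define a semialgebraic map $\psi:(0,1)\times\Omega\to\EE_2(\Gamma)\subseteq K$ by the Gram representation
$$v_0=\omega(0),\quad v_1=\omega(\rho),\quad v_i=\omega(\rho a_i)\ \ (i=2,3,5),\quad v_4=(t,\sqrt{1-t^2}).$$
Proposition \ref{propsos} provides $b,d,\NN,g$ and a point $\xi=(\alpha_2,\alpha_3,\alpha_5,t_0)$. We use these numbers $\alpha_i$ to define $\ell_\tau$. Let $I$ be a small open interval around $t_0$. For $(u,p,t)\in(0,\infty)\times\R\times I$ and small $\tau>0$, substitute
\begin{equation}\label{eqsubst}
\rho=\tau^2u,\qquad a_i=\alpha_i+\frac{\beta_i\tau p}{u}\ \ (i=2,3),\qquad a_5=\alpha_5-\frac{\beta_5\tau^2\sqrt{1-t^2}}{2u}.
\end{equation}
This substitution does not depend on $\gamma$ or $\epsilon$. The expansion of $\omega$ gives
$$y_i=\frac1{\beta_i}\Big(\frac{\rho^2(\alpha_i-a_i^2)}2+O(\rho^4),\ \ \rho(a_i-\alpha_i)\Big).$$
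So, for fixed $(u,p,t)$,
\begin{align*}
y_i&=\big(\tau^4u^2/2-\alpha_i\tau^5up+O(\tau^6),\ \ \tau^3p\big)\qquad(i=2,3),\\
y_5&=\big(\tau^4u^2/2+O(\tau^6),\ \ -\tau^4\sqrt{1-t^2}/2\big).
\end{align*}
As $\tau\to0$ we get $R\to(up,0)$, $Y\to(0,p)$ and $Z\to(u^2,-\sqrt{1-t^2})$. Therefore $\ell_\tau\circ\psi\to P_{\gamma,\epsilon}(u,p,t)$.

Set $\tau=\sigma^d$ and
$$\tilde g(\sigma;u,p,t)=u^{-b}\,g(\sigma^2u^{1/d},a_2,a_3,a_5,t),$$
with the $a_i$ as in (\ref{eqsubst}). For fixed $(u,p,t)$ this is analytic at $\sigma=0$. By the chain rule, the entries of its Taylor coefficients lie in the span $\RR$ of the functions (\ref{eqmono}). By Lemma \ref{lemvalid}, $\ell_\tau\ge0$ on $K$ for small $\tau$. Absorbing the factor $\tau^{-4b}$ into the matrix in (\ref{eqsos}), we find matrices $A_\sigma\succeq0$, independent of $(u,p,t)$, such that $\ell_\tau\circ\psi=\tilde g^\T A_\sigma\tilde g$ at each $(u,p,t)$ once $\sigma$ is small enough. Now apply Lemma \ref{lemlimit} to $\tilde g$, and enlarge the resulting space to one spanned by finitely many functions (\ref{eqmono}).
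\end{proof}

Next we let $\epsilon$ tend to $0$ and examine the squares along the curve $u^2=\gamma-t$.

\begin{lemma}\label{lempole}
Let $I$ and $U$ be as in Lemma \ref{lemP}. There are functions $w_1,\ldots,w_N$ on $I$ and exponents $\mu_1,\ldots,\mu_N>0$ such that, for every $\gamma>3$, the function $\sqrt{1-t^2}$ on $I$ is a linear combination of the functions $(\gamma-t)^{\mu_i}w_i(t)$.
\end{lemma}

\begin{proof}
Let $W$ be the span of the functions $w$, and $J$ the set of the exponents $\mu$, occurring in the finite spanning set of $U$. Put $r=\dim U$ and
$$V=\sum_{\mu\in J,\ \mu\ge0}u^\mu\,W.$$
Fix $\gamma>3$ and write $P_{\gamma,\epsilon}$ as a sum of $r$ squares from $U$. Leading terms in $p$ cannot cancel in a sum of squares. So $P_{\gamma,\epsilon}=\|pf_\epsilon+h_\epsilon\|^2$, where $f_\epsilon$ and $h_\epsilon$ are $\R^r$-valued functions of $(u,t)$ with
\begin{equation}\label{eqfh}
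\|f_\epsilon\|^2=u^2+\epsilon^2,\qquad f_\epsilon^\T h_\epsilon=\epsilon\sqrt{1-t^2},\qquad\|h_\epsilon\|^2=(\gamma-t-u^2)^2+\epsilon^2.
\end{equation}
For each $t$, both functions are bounded as $u\to0$. Hence no negative powers of $u$ occur, and $f_\epsilon,h_\epsilon\in V^r$.

By (\ref{eqfh}), $f_\epsilon$ converges along a sequence $\epsilon\to0$ to some $f\in V^r$ with $\|f\|=u$. Considering $u\to0$ and $u\to\infty$ shows that $f=u\,c(t)$ with $c\in W^r$.

The functions $t\mapsto h_\epsilon(\sqrt{\gamma-t},t)/\epsilon$ have norm $1$ at every point. They lie in the finite dimensional space of restrictions of $V^r$ to the curve $u=\sqrt{\gamma-t}$. So, along a subsequence, they converge to the restriction of some $h\in V^r$. Dividing the middle identity in (\ref{eqfh}) by $\epsilon$ and taking the limit on the curve gives
$$\sqrt{1-t^2}=\sqrt{\gamma-t}\ \,c(t)^\T h(\sqrt{\gamma-t},t).$$
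The right hand side is a linear combination of the functions $(\gamma-t)^{(1+\mu)/2}w(t)w'(t)$, where $\mu\in J$, $\mu\ge0$, and $w,w'$ run over a basis of $W$. Neither $J$ nor $W$ depends on $\gamma$.
\end{proof}

The factors $(\gamma-t)^{\mu_i}$ vanish at $t=\gamma$, so the functions $w_i$ would have to supply a pole there. Although $\gamma$ lies outside $I$, analytic continuation in $\gamma$ turns this into a contradiction, with no regularity assumption on the $w_i$.

\begin{lemma}\label{lemnopole}
Let $w_0,\ldots,w_N$ be real functions on a nonempty open interval $I\subseteq(0,1)$, with $w_0$ nowhere zero, and let $\mu_1,\ldots,\mu_N>0$. Set $\phi_i(\gamma,t)=(\gamma-t)^{\mu_i}w_i(t)$. For some $\gamma>3$, the function $w_0$ is not in the span of $\phi_1(\gamma,\cdot),\ldots,\phi_N(\gamma,\cdot)$.
\end{lemma}

\begin{proof}
Suppose the contrary. Let $r\ge1$ be the largest dimension of this span over all $\gamma>3$, attained at $\gamma_0$. After renumbering the $\phi_i$, there are points $t_1<\cdots<t_r$ in $I$ such that $D(\gamma)=\det(\phi_i(\gamma,t_l))_{l,i=1}^r$ is nonzero at $\gamma_0$. Since $D$ is analytic on $(t_r,\infty)$, we can choose $t_{r+1}\in I$ with $t_{r+1}>t_r$ and $D(t_{r+1})\ne0$. Let $D^*(\gamma)$ be the determinant with rows
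$$\big(\phi_1(\gamma,t_l),\ldots,\phi_r(\gamma,t_l),\ w_0(t_l)\big)\qquad(l=1,\ldots,r+1).$$
For $\gamma$ near $\gamma_0$, the functions $\phi_1(\gamma,\cdot),\ldots,\phi_r(\gamma,\cdot)$ form a basis of the span, so $D^*(\gamma)=0$. By analyticity, $D^*$ vanishes on $(t_{r+1},\infty)$. But as $\gamma\downarrow t_{r+1}$, the last row tends to $(0,\ldots,0,w_0(t_{r+1}))$. Hence $D^*(\gamma)\to D(t_{r+1})\,w_0(t_{r+1})\ne0$, a contradiction.
\end{proof}

Lemmas \ref{lemP}, \ref{lempole} and \ref{lemnopole}, with $w_0(t)=\sqrt{1-t^2}$, together give the following result.

\begin{theorem}\label{theosix}
No spectrahedral shadow $K$ satisfies $\EE_2(\Gamma)\subseteq K\subseteq\conv\DD$. In particular, $\conv\EE_2(\Gamma)$ is not a spectrahedral shadow.
\end{theorem}

\subsection{The case $k\ge3$}\label{seck3}

By Theorem \ref{theosix}, it suffices to confine three of the six vectors to a plane. We do this with the triangle used in \cite[Section 4]{ELV13} to construct extreme points. For a triangle $(i,j,c)$ of a graph $G$, the expression
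$$\big\|v_c-\tfrac45v_i-\tfrac35v_j\big\|^2$$
is a nonnegative affine function on $\EE(G)$. We call the triangle {\em locked} when this function vanishes. Then $v_c=\frac45v_i+\frac35v_j$, and $\|v_c\|=1$ forces $v_i^\T v_j=0$. Locking a set of triangles defines an affine section of $\conv\EE_k(G)$. By nonnegativity, this section is the convex hull of the points of $\EE_k(G)$ at which these triangles are locked.

Build the graph $\Gamma_k$ from $\Gamma$ in two steps. First add $k-2$ nodes which, together with $0,1,2$, form a clique $Q$. Then, for each edge $\{i,j\}$ of $Q$ outside the triangle $\{0,1,2\}$, add a node $c_{ij}$ adjacent to $i$ and $j$. Thus $\Gamma_2=\Gamma$, and the number of nodes of $\Gamma_k$ is
$$6+(k-2)+\binom{k+1}{2}-3=\binom{k+2}{2}.$$

\begin{lemma}\label{lemGk}
For $k\ge2$, the set $\conv\EE_k(\Gamma_k)$ is not a shadow.
\end{lemma}

\begin{proof}
Lock the triangles $(i,j,c_{ij})$, one for each node $c_{ij}$. Let $K$ be the projection of the resulting section of $\conv\EE_k(\Gamma_k)$ onto the edges of $\Gamma$. In a Gram representation in $\R^k$ with these triangles locked, the $k-2$ new nodes of $Q$ carry orthonormal vectors, all orthogonal to $v_0,v_1,v_2$. So $v_0,v_1,v_2$ lie in a plane, which shows $K\subseteq\conv\DD$.

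Conversely, take a Gram representation of a point of $\EE_2(\Gamma)$ in the span of the first two standard basis vectors of $\R^k$. Label the new nodes of $Q$ by the remaining basis vectors, and label $c_{ij}$ by $\frac45v_i+\frac35v_j$. This shows $\EE_2(\Gamma)\subseteq K$. By Theorem \ref{theosix}, $K$ is not a shadow, and hence neither is $\conv\EE_k(\Gamma_k)$.
\end{proof}

We can now settle the case of complete graphs.

\begin{theorem}\label{theomain}
For $k\ge2$ and $n\ge1$, the following are equivalent.
\begin{description}
\item[(i)] $\conv\EE_{n,k}$ is a spectrahedral shadow.
\item[(ii)] $\conv\EE_{n,k}=\EE_n$.
\item[(iii)] $n<\binom{k+2}{2}$.
\end{description}
\end{theorem}

\begin{proof}
Proposition \ref{propknown} gives (iii) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (i) is clear. If (iii) fails, then $\Gamma_k$ is a subgraph of $K_n$, so (i) fails by Lemmas \ref{lemminor} and \ref{lemGk}.
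\end{proof}

As an application, consider the sum of squares hierarchy for the rank $k$ Grothendieck problem. Let $U_r$ be the space of functions of $n$ unit vectors in $\R^k$ given by polynomials of degree at most $r$. The bound of level $r$ is the least $\lambda$ such that $\lambda-\sum_{i<j}w_{ij}\,v_i^\T v_j\in\Sigma U_r^2$.

\begin{corollary}
Let $k\ge2$ and $n\ge\binom{k+2}{2}$. For every $r\ge1$ there are weights $w$ on $K_n$ for which the bound of level $r$ is strictly larger than the optimum.
\end{corollary}

\begin{proof}
Otherwise an affine function would be nonnegative on $\EE_{n,k}$ exactly when it lies in the closed cone $\Sigma U_r^2$. This cone is a shadow, so the cone of these affine functions and its dual would be shadows. But $\conv\EE_{n,k}$ is an affine section of that dual.
\end{proof}

\section{Representing $\conv\EE_k(G)$ for sparse graphs}\label{secsparse}

We now ask whether sparsity of the graph restores representability.

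\subsection{Planar graphs}

Three locked triangles with a common node allow two orthogonal vectors to cross in the plane. This gives a planar version of the reduction in Section \ref{seck3}.

\begin{theorem}\label{theoplanar}
For every $k\ge2$ there is a planar graph $\Pi_k$ with $O(k^2)$ nodes such that $\conv\EE_k(\Pi_k)$ is not a spectrahedral shadow. Consequently, there is an absolute constant $C$ such that $\conv\EE_k(G)$ is not a spectrahedral shadow whenever $k\ge2$ and $\tw(G)>k^C$.
\end{theorem}

\begin{proof}
Take $\Pi_2=\Gamma$, and let $k\ge3$. In the face of $\Gamma$ bounded by $\{0,1,2\}$, draw three disjoint arcs starting at $0$, $1$ and $2$. Draw $k-2$ further arcs in this face, each crossing every other arc exactly once, with no three arcs through a point. (Use segments of three parallel lines and of $k-2$ lines in general position.) The crossings cut the arcs into pieces. Place a node at each crossing and a node on each piece, where the pieces starting at $0,1,2$ use these existing nodes.

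Around a crossing $c$ we see four pieces $i,j,i',j'$ in cyclic order, with $i,i'$ on one arc and $j,j'$ on the other. Add the wheel with hub $c$ and rim $(i,j,i',j')$. Drawing the spokes along the arcs, and each rim edge next to its two spokes, we obtain a plane graph $\Pi_k$.

At each crossing, lock the triangles $(i,j,c)$, $(i',j,c)$ and $(i,j',c)$. This is equivalent to
$$v_i=v_{i'},\qquad v_j=v_{j'},\qquad v_i^\T v_j=0,\qquad v_c=\tfrac45v_i+\tfrac35v_j.$$
So the locks say precisely that each arc carries a single unit vector, that crossing arcs carry orthogonal vectors, and that the hubs carry the indicated combinations. These are the constraints in the proof of Lemma \ref{lemGk}, with the arcs in place of the nodes of $Q$. That proof now shows that $\conv\EE_k(\Pi_k)$ is not a shadow.

By \cite{RST,CC}, a graph that excludes some planar graph on $N$ nodes as a minor has treewidth bounded by a fixed polynomial in $N$. The last assertion follows from this and Lemma \ref{lemminor}.
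\end{proof}

\subsection{Graphs of treewidth $k$}

The graph $\Gamma_k$ is a clique sum of $K_{k+1}$, copies of $K_4$, and triangles. So it has treewidth $k$ when $k\ge3$. For $k=2$ we need another example, which will have the form $\widehat H$. Here the obstruction is of the kind used in \cite{S}: a positive quartic that is not a sum of squares.

Let $H=(V,E)$ be a connected graph. Call a polynomial $F$ on $\R^V$ {\em admissible} if it is everywhere positive and
$$F(a)=\sum_{\{i,j\}\in E}f_{ij}(a_i-a_j),$$
where each $f_{ij}$ is an even quartic with positive leading coefficient.

\begin{lemma}\label{lemadm}
Assume that $\conv\EE_2(\widehat H)$ is a shadow, and let $\Omega\subseteq\R^V$ be nonempty and open. There are a point $\xi\in\Omega$ and a finite dimensional space $U$ of analytic functions on a neighborhood of $\xi$ such that every admissible $F$ restricts to an element of $\Sigma U^2$.
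\end{lemma}

\begin{proof}
Let $v_{ij}$ be the vector labeling the new node on the edge $\{i,j\}$. Set $\delta_{ij}=\|v_i-v_j\|$ and $y_{ij}=8v_{ij}-4(v_i+v_j)$. Then
\begin{equation}\label{eqear}
\|y_{ij}\|\ge8-8\sqrt{1-\delta_{ij}^2/4}\ge\delta_{ij}^2,
\end{equation}
and the first inequality is tight when $v_{ij}=(v_i+v_j)/\|v_i+v_j\|$. Given an admissible $F$, write $f_{ij}(\theta)=\lambda_{ij}\theta^4+\mu_{ij}\theta^2+\nu_{ij}$. For $\rho>0$ consider the affine function
$$\ell_\rho=\sum_{\{i,j\}\in E}\Big(\lambda_{ij}\frac{\|y_{ij}\|^2}{\rho^4}+\mu_{ij}\frac{\delta_{ij}^2}{\rho^2}+\nu_{ij}\Big)\ \ge\sum_{\{i,j\}\in E}f_{ij}(\delta_{ij}/\rho).$$

We claim that $\ell_\rho>0$ on $\EE_2(\widehat H)$ for small $\rho$. Otherwise there are Gram representations in $\R^2$ with $\ell_\rho\le0$ along a sequence $\rho\to0$, and we may rotate them so that a fixed node $o\in V$ has $v_o=(1,0)$. The ratios $\delta_{ij}/\rho$ are bounded because all $\lambda_{ij}>0$. Since $H$ is connected, along a subsequence each $(v_i-v_o)/\rho$ converges to a tangent vector $(0,a_i)$ of the circle at $v_o$. Then $F(a)\le0$, a contradiction.

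We may assume that $\Omega$ is a ball. For small $\rho$, define $\psi(\rho,a)\in\EE_2(\widehat H)$ by $v_i=\omega(\rho a_i)$ and $v_{ij}=(v_i+v_j)/\|v_i+v_j\|$. As $\rho\to0$ we have $\delta_{ij}/\rho\to|a_i-a_j|$ and, by the equality case in (\ref{eqear}), $\|y_{ij}\|/\rho^2\to(a_i-a_j)^2$. So $\ell_\rho(\psi(\rho,a))\to F(a)$. Now apply Proposition \ref{propsos}, followed by Lemma \ref{lemlimit} with $\sigma=\rho^{1/d}$ and with $\RR$ the space of analytic functions on a box around $\xi$.
\end{proof}

The quartic comes from Hilbert's method, applied to the vertices of a cube as was done by Robinson (see \cite{R}). Set $\kappa(s)=(s+5)(s+3)(s+1)(s-1)+1$ and
$$q(z)=\sum_{i=1}^3(z_i^2-1)^2+\eta\,\kappa(z_1+z_2+z_3).$$
The polynomial $\kappa(z_1+z_2+z_3)$ is bounded below. It equals $385$ at $(1,1,1)$ and $1$ at the other seven points of $\{\pm1\}^3$. So we can fix a small $\eta>0$ for which $q>0$ on $\R^3$. If $q=\|h\|^2$ for a vector $h$ of polynomials, then $h$ has degree at most two, and thus $\sum_{z\in\{\pm1\}^3}z_1z_2z_3\,h(z)=0$. The triangle inequality would give $\sqrt{385\eta}\le7\sqrt\eta$, which is false. Hence $q$ is not a sum of squares of polynomials.

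From now on, let $H$ be obtained from the circuit $(0,1,2,3)$ by replacing each edge $e=\{i,j\}$, where $i<j$, by two paths $(i,e^+,j)$ and $(i,e^-,j)$. Then $\widehat H$ is a series-parallel graph on $28$ nodes, and $\tw(\widehat H)=2$.

\begin{lemma}\label{lemsp}
The set $\conv\EE_2(\widehat H)$ is not a shadow.
\end{lemma}

\begin{proof}
Put $q_e=\eta\kappa$ for $e=\{0,3\}$, and $q_e(s)=(s^2-1)^2$ for the other three edges of the circuit. For $c^+\in[1,2]$ and $c^-\in[-2,-1]$, the polynomials $1$, $(s+c^\pm)^2$, $(s+c^\pm)^4$ form a basis of the polynomials of degree at most four. So there are unique even polynomials $f_e^\pm$ of degree at most four with $f_e^-(0)=0$ and
\begin{equation}\label{eqsplit}
\tau^4q_e(s/\tau)=f_e^+(s+c^+)+f_e^-(s+c^-).
\end{equation}
Their coefficients are continuous in $(c^+,c^-,\tau)$, also at $\tau=0$, where the left hand side is a positive multiple of $s^4$. At $\tau=0$, comparing the coefficients of $s^4$ and $s^3$ shows that both $f_e^\pm$ have a positive quartic coefficient. By compactness there are $\tau_0,C>0$ such that, for all $c^\pm$ as above and $0<\tau\le\tau_0$, the quartic coefficients are positive and $f_e^\pm(\theta)\ge\theta^2-C$ on $\R$.

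Set $C'=4+\sqrt{8C}$ and fix $L>2C'$. Suppose that $\conv\EE_2(\widehat H)$ is a shadow. Apply Lemma \ref{lemadm} to the open set defined by
$$|a_i-iL|<1\quad(i=0,1,2,3),\qquad1<\pm(a_j-a_{e^\pm})<2\quad(e=\{i,j\},\ i<j),$$
to obtain $\xi$ and $U$. For $e=\{i,j\}$, use $c^\pm=\xi_j-\xi_{e^\pm}$ in (\ref{eqsplit}), and put $l_e^\pm=\xi_{e^\pm}-\xi_i$. Then $|l_e^\pm-(j-i)L|<4$. For $0<\tau\le\tau_0$ define
$$F_1(a)=\sum_{e,\pm}f_e^\pm(a_j-a_{e^\pm}),\qquad F_2(a)=\sum_{e,\pm}\big((a_{e^\pm}-a_i)^2-(l_e^\pm)^2\big)^2.$$
If $a_{e^\pm}=a_i+l_e^\pm$ for all eight nodes $e^\pm$, then (\ref{eqsplit}) gives
\begin{equation}\label{eqF1}
F_1(a)=\tau^4q(z),\qquad\text{where }\ \tau z_i=(a_i-a_{i-1})-(\xi_i-\xi_{i-1}).
\end{equation}

We claim that $F_1>0$ wherever $F_2=0$. Suppose that $F_2(a)=0$ and $F_1(a)\le0$. Then $a_{e^\pm}-a_i=\chi_e^\pm l_e^\pm$ for some signs $\chi_e^\pm$, and $|a_j-a_{e^\pm}|\le\sqrt{8C}$. Hence
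$$|a_j-a_i-\chi_e^\pm(j-i)L|\le C'.$$
This forces $\chi_e^+=\chi_e^-$; call this sign $\chi_e$. Summing around the circuit gives $|\chi_{01}+\chi_{12}+\chi_{23}-3\chi_{03}|\le4C'/L<2$. The left hand side is an even integer, so it is zero and all signs agree. Replacing $a$ by $-a$ if necessary, we may apply (\ref{eqF1}), which contradicts $q>0$. This proves the claim.

The sets $\{a:a_0=0,\ F_1(a)+\Lambda F_2(a)\le0\}$, for $\Lambda\ge1$, are compact and decrease as $\Lambda$ grows. By the claim their intersection is empty, so one of them is empty. As $F_1$ and $F_2$ depend only on differences of coordinates, $F_1+\Lambda F_2$ is admissible for some $\Lambda=\Lambda(\tau)$. It therefore restricts to an element of $\Sigma U^2$.

Let $h$ be the vector formed by a basis of $U$. For $z\in\R^3$, define $\zeta(z)\in\R^V$ by $\zeta_i=z_1+\cdots+z_i$ for $i=0,1,2,3$, and $\zeta_{e^\pm}=\zeta_i$ for $e=\{i,j\}$, $i<j$. At $a=\xi+\tau\zeta(z)$ we have $F_2=0$, and (\ref{eqF1}) holds. So there are matrices $A_\tau\succeq0$ such that
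$$q(z)=h(\xi+\tau\zeta(z))^\T A_\tau\,h(\xi+\tau\zeta(z))$$
for each $z$ once $\tau$ is small enough. The Taylor coefficients of $h(\xi+\tau\zeta(z))$ in $\tau$ are polynomials in $z$. By Lemma \ref{lemlimit}, $q$ is a sum of squares of polynomials, a contradiction.
\end{proof}

Proposition \ref{propknown}(ii), Lemma \ref{lemGk} for $k\ge3$, and Lemma \ref{lemsp} for $k=2$ now give the exact threshold for the treewidth.

\begin{theorem}\label{theotw}
Let $k\ge2$. The set $\conv\EE_k(G)$ is a spectrahedral shadow for all graphs $G$ of treewidth at most $w$ if and only if $w<k$.
\end{theorem}

\section{Concluding remarks}\label{secfinal}

For $k\ge2$, we have seen that lifting gains nothing over the basic relaxation as far as exactness is concerned, either on the graphs with a given number of nodes or on the class of graphs with a given treewidth. We do not know whether this holds graph by graph: if $\conv\EE_k(G)$ is a spectrahedral shadow, must it equal $\EE(G)$? By \cite{ELV14}, $\conv\EE_2(G)=\EE(G)$ exactly when $G$ avoids two minors, denoted there by $F_3$ and $H_3$. In view of Lemma \ref{lemminor}, the case $k=2$ comes down to these two graphs.

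A second question concerns approximation. Our results exclude only exact representations, and every compact convex set can be approximated by polytopes. It would be interesting to know how fast the size of a semidefinite program must grow in order to approximate $\conv\EE_{6,2}$ within a given error.

\end{document}
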